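\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rk}{\operatorname{rk}}

\title{Splitting algorithms for leader election: exact optimality for mixed geometric populations and asymptotic minimax cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{splitting algorithm} elects a leader on a channel with collision detection by letting the candidates toss coins and discarding the losers for good. In this paper these algorithms are compared with arbitrary randomized protocols, which may in particular recall discarded stations. For anonymous stations whose number has a mixed geometric distribution, a splitting algorithm with history-dependent bias is shown to be exactly optimal, whether the criterion is the average cost or the probability of missing a deadline.

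Sharp worst-case asymptotics follow when only a bound $N$ on the number of stations is known. If the stations share a random seed, the optimal average cost is $\log_2\ln N-0.1099\ldots+F(\log_2\ln N)+o(1)$, with an explicit periodic function $F$. With or without a seed, the optimal probability that anonymous stations have no leader after $k$ rounds is equivalent to $(\ln N)/2^{k+1}$, provided that $2^k/\ln N\to\infty$ and $k=N^{o(1)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider $n\ge2$ stations connected to a slotted \emph{multiple access channel}. In each round some of them transmit, and all of them learn whether the number of transmitters was zero (a \emph{silence}), one (a \emph{success}) or at least two (a \emph{collision}). The first station to transmit alone becomes the \emph{leader}. The stations do not know $n$.

The classical way to elect a leader is by elimination. Every candidate tosses a coin and transmits on heads, and after a collision the silent candidates withdraw. The cost of this procedure has been analyzed very precisely. We ask whether a protocol of any other kind can beat elimination with well chosen coins, and what the optimal cost is.

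\subsection{Leader election protocols}

The private randomness of a station is called its \emph{type}. The types $Y_1,Y_2,\ldots$ are i.i.d.\ in some measurable space $\mathcal Y$. Before the first success, the feedback is a word over $\{0,1\}$, with $0$ for a silence and $1$ for a collision. Whatever a station does is determined by its type and by this word. The following definition therefore covers every randomized algorithm for anonymous stations.

\begin{definition}[Protocol]
A \emph{protocol} is a family $(T_v)$ of measurable subsets of $\mathcal Y$, indexed by the finite binary words. After the feedback $v$, the stations whose type is in $T_v$ transmit.
\end{definition}

A protocol is \emph{seeded} if the sets $T_v$ may depend on a random seed, common to all stations and independent of the types. In a \emph{labelled} protocol there may be a seed, and the stations may also use distinct identifiers from $\{1,\ldots,N\}$. The set of identifiers present is then any set of size at least $2$, chosen independently of the coins and of the seed.

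\begin{definition}[Cost]
Let $H_n$ be the round of the first success with $n$ stations, and let $r_v(n)$ be the probability that the feedback begins with the word $v$. For weights $c(v)\in[0,\infty)$, the \emph{weighted cost} of the protocol is
\[
C_n=\sum_v c(v)\,r_v(n).
\]
\end{definition}

The weights $c(v)=\mathbf 1_{\{|v|=k\}}$ give $C_n=\P(H_n>k)$, and $c\equiv1$ gives the average cost $\E(H_n)$. Other weights give higher moments, or unequal durations for silences and collisions. We do not count the preliminary round, used by some authors, in which every station transmits.

\subsection{Splitting algorithms and nested intervals}

In a \emph{splitting algorithm}, all stations are candidates at first. After the feedback $v$, each candidate transmits with probability $p_v\in[0,1]$, and a collision eliminates the silent ones.

Equivalently, each station draws a uniform \emph{mark} in $I_\emptyset=(0,1]$. The interval $I_v$ is cut into a left part $I_{v1}$, of length $p_v|I_v|$, and a right part $I_{v0}$, and $T_v=I_{v1}$. Let $U_{1,n}<U_{2,n}$ be the two smallest marks. If both are in $I_v$, the next round is a collision when $U_{2,n}\in I_{v1}$ and a silence when $U_{1,n}\in I_{v0}$. By induction,
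\begin{equation}\label{eq:hit}
r_v(n)=\P(U_{1,n}\in I_v,\ U_{2,n}\in I_v).
\end{equation}
Thus $H_n$ is the time at which the two smallest marks are separated. For a constant bias, the description of the cost by these two marks and by the two sequences of endpoints is that of \citet{Mohamed}. It is our starting point: we shall attach such endpoints to an arbitrary protocol.

\subsection{Previous works}

\subsubsection*{Constant bias}
When $p_v\equiv p$, the average cost is $\log_{1/p}n+O(1)$, with periodic fluctuations. See \citet{Prodinger} and \citet{Fill} for the fair coin, and \citet{Janson} and \citet{Mohamed} for the biased one.

\subsubsection*{Tuned bias}
\citet{Abichar} let the bias depend on the round. \citet{Galtier} lets it depend on the whole history and writes the probability of success as a Riemann sum, a form of \eqref{eq:hit}. When the number of stations has a fixed generating function $f$, he shows that the best probability of failure after $k$ rounds is asymptotically $2^{-k-1}(\int_0^1\sqrt{f''})^2$. This is the closest earlier work, and his formula suggests the constant $1/2$ in our Theorem~\ref{th:dist}. His optimization is over splitting algorithms only.

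\subsubsection*{Other protocols}
For $n\le N$, \citet{Willard} obtained the average cost $\log_2\log N+O(1)$ by a binary search on $\log n$. His lower bound matches this up to an additive constant, but only for \emph{uniform} protocols, in which all stations transmit with the same probability. \citet{Nakano} reach a probability of failure $\varepsilon$ in $\log_2\log n+o(\log\log n)+O(\log(1/\varepsilon))$ rounds. For arbitrary protocols, \citet{Ghaffari} and \citet{Newport} give lower bounds of the right order of magnitude. In particular the latter proves that the average cost is $\Omega(\log\log N)$.

\subsection{Related problems}

\citet{Arrow} and \citet{Anantharam} study the search for the largest of a known number of samples by yes-or-no questions, and the second paper proves that threshold questions are optimal. There the winner is prescribed and the individual answers are observed. \citet{Neely} studies the time of the first success when the channel reports the number of transmitters. \citet{Finch} reviews several coin-tossing algorithms for election and conflict resolution, and asks whether optimality can be proved for any of these problems.

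\subsection{Overview}

The main result is Theorem~\ref{th:main}, in Section~\ref{sec:opt}. Given a protocol and weights, there is one splitting algorithm whose cost is no larger for any mixed geometric distribution of the number of stations. Some assumption on this distribution is necessary, since splitting is far from optimal for three stations (Remark~\ref{rem:three}).

The worst case over $2\le n\le N$ is then studied as $N\to\infty$. In Section~\ref{sec:dist}, Theorem~\ref{th:dist} gives an equivalent of the optimal probability of failure of seeded protocols after $k\le N^{o(1)}$ rounds. When this probability tends to $0$, it is attained asymptotically without a seed, by the classical algorithm with the bias
\begin{equation}\label{eq:bias}
p_j=\frac1{1+B^{2^{-j}}}\quad\text{in round }j\ge1,\qquad B=1+N\ln N .
\end{equation}
In Section~\ref{sec:mean}, Theorem~\ref{th:mean} gives the optimal average cost of seeded or labelled protocols up to $o(1)$. A lemma on identifiers is proved in the Appendix.

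\subsection{Notations}

For $x>0$, put $z=x/(1+x)$. The variable $\G_x$ is geometric with mean $x$ and independent of the types:
\[
\P(\G_x=n)=(1-z)z^n,\quad n\ge0,\qquad\text{and}\qquad q_t=q_t(x)=\E\big((1-t)^{\G_x}\big)=\frac1{1+xt}.
\]
A distribution $(\pi_n)_{n\ge2}$ is \emph{mixed geometric} if $\pi_n=\int(1-z)z^{n-2}\,m(dz)$ for some probability $m$ on $[0,1)$. These are the completely monotone distributions. They include all those with $\pi_n\propto\theta^nn^{-\alpha}$, $\alpha\ge0$, $0<\theta\le1$, such as the geometric, logarithmic and Zipf laws.

We write $\Lambda=\ln N$, and $y^+$, $y^-$ for the positive and negative parts of $y$. All constants in $O(\cdot)$ are absolute.

\section{Optimality of Splitting Algorithms}\label{sec:opt}

\subsection{The geometric model}

The usual Poisson transform is replaced by a geometric one. For a protocol and a word $v$, let
\[
R_v(x)=\sum_{n\ge2}r_v(n)(1-z)z^n .
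\]
For a splitting algorithm, this is given by \eqref{eq:hit} and the following formula.

\begin{proposition}\label{prop:int}
Let $0\le a\le b\le1$. The probability that $\G_x\ge2$ and that the two smallest of $\G_x$ marks lie in $(a,b]$ is $(q_a-q_b)^2/q_a$.
\end{proposition}

\begin{proof}
The smallest mark exists and lies in $(a,b]$ with probability $q_a-q_b=x(b-a)q_aq_b$. The probability that it is moreover the only mark in $(0,b]$ is
\[
(b-a)\,\E\big(\G_x(1-b)^{\G_x-1}\big)=x(b-a)q_b^2=(q_a-q_b)\,q_b/q_a .
\]
The result is the difference of these two quantities.
\end{proof}

\subsection{The endpoints of an arbitrary protocol}

Fix a protocol $(T_v)$ and a depth $k\ge1$, and put $M=2^k$. The \emph{busy word} $\beta_1\cdots\beta_k$ of a nonempty finite sequence of types is obtained by running the protocol as if successes were collisions: $\beta_{j+1}=1$ if and only if some term of the sequence is in $T_{\beta_1\cdots\beta_j}$.

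Number the words of length $k$ from $1$ to $M$ in lexicographic order, with $1$ before $0$. The \emph{rank} $\rk$ of a sequence is the number of its busy word, and the empty sequence has rank $M+1$. For $|v|\le k$, the words of length $k$ beginning with $v$ have consecutive numbers, say $a(v)+1,\ldots,b(v)$. Define
\[
Q_i(x)=\P\big(\rk(Y_1,\ldots,Y_{\G_x})>i\big),\qquad 0\le i\le M,
\]
and define the \emph{endpoint} $\tau_i(x)$ by
\[
Q_i(x)=\frac1{1+x\,\tau_i(x)} .
\]
As $Q_0=1$ and $Q_M=\P(\G_x=0)$, we have $0=\tau_0\le\tau_1\le\cdots\le\tau_M=1$. For a splitting algorithm the $\tau_i$ are the endpoints of the intervals of depth $k$. In general they depend on $x$.

The first lemma shows that the formula of Proposition~\ref{prop:int} is a lower bound for every protocol.

\begin{lemma}\label{lem:renewal}
For $|v|\le k$ and $x>0$,
\[
R_v(x)\ge\frac{\big(Q_{a(v)}(x)-Q_{b(v)}(x)\big)^2}{Q_{a(v)}(x)} .
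\]
\end{lemma}

\begin{proof}
Let $S$ be the union of the sets $T_u$ such that $u0$ is a prefix of $v$. Let $\mathcal C$ consist of $\mathcal Y$ and of the sets $T_u$ such that $u1$ is a prefix of $v$. Call a sequence \emph{good} if it avoids $S$ and meets every set of $\mathcal C$. This means exactly that $a(v)<\rk\le b(v)$. On the other hand, a sequence has length at least $2$ and produces the feedback $v$ if and only if it avoids $S$ and has at least two terms in every set of $\mathcal C$. So the concatenation of two good sequences produces the feedback $v$.

Let $w_n$ be the probability that $(Y_1,\ldots,Y_n)$ is good, and $f_n$ the probability that it is good while no shorter initial segment is. Note that $w_0=f_0=0$, and put $\sigma=\P(Y_1\notin S)$. Cutting a sequence after its shortest good initial segment gives
\[
w_n=\sum_{m=0}^n f_m\sigma^{n-m}\quad(n\ge0),\qquad r_v(n)\ge\sum_{m=0}^n f_mw_{n-m}\quad(n\ge2),
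\]
and the last sum vanishes for $n\le1$. Multiply by $(1-z)z^n$ and sum over $n$. With $f(z)=\sum f_mz^m$, $W=Q_{a(v)}-Q_{b(v)}$ and $P_S=\E(\sigma^{\G_x})$, this yields
\[
W=f(z)P_S,\qquad R_v(x)\ge f(z)W=W^2/P_S .
\]
It remains to see that $P_S\le Q_{a(v)}$. If a nonempty sequence avoids $S$, its busy word either begins with $v$, or first differs from $v$ by a $0$ in place of a $1$. In both cases its rank exceeds $a(v)$, as does the rank of the empty sequence.
\end{proof}

For one value of $x$, the splitting algorithm with endpoints $\tau_i(x)$ is therefore at least as good as the protocol up to depth $k$. To treat all values together, we need to know how the endpoints move.

\begin{lemma}\label{lem:mono}
Each function $\tau_i$ is continuous and nondecreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Deleting terms from a sequence cannot decrease its rank, because the first letter of the busy word that changes goes from $1$ to $0$. Let $d_n=\P(\rk(Y_1,\ldots,Y_n)>i)$, so that $d_0=1$. If a sequence has rank greater than $i$, so do its first $m$ terms and its remaining terms. Hence $d_n\le d_md_{n-m}$ for $0\le m\le n$. Summing over $m$ and $n$, we see that $D(z)=\sum d_nz^n$ satisfies
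\[
D(z)+zD'(z)=\sum_{n\ge0}(n+1)d_nz^n\le D(z)^2 .
\]
Since $Q_i=(1-z)D$, we have $\tau_i=1-(1-1/D)/z$, and
\[
\frac{d\tau_i}{dz}=\frac{D^2-D-zD'}{z^2D^2}\ge0. \qedhere
\]
\end{proof}

The inequality $d_n\le d_md_{n-m}$ is the ``new better than used'' property of reliability theory. The lemma says that $Q_i$ crosses each function $q_t$ at most once. Our use of this fact is inspired by the comparison of statistical experiments in \citet{Lehmann}.

\subsection{One splitting algorithm for all populations}

\begin{theorem}[Optimality of splitting]\label{th:main}
For every protocol $\mathcal P$ and all weights $c$, there is a splitting algorithm $\mathcal S$ such that
\[
\sum_{n\ge2}\pi_nC_n(\mathcal S)\le\sum_{n\ge2}\pi_nC_n(\mathcal P)
\]
simultaneously for all mixed geometric distributions $\pi$. For each such $\pi$ and each $c$, the minimum of $\sum\pi_nC_n$ over all protocols, seeded or not, is attained by a splitting algorithm without seed.
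\end{theorem}

\begin{proof}
Assume first that $c(v)=0$ for $|v|>k$, and use the notations above for $\mathcal P$. We look for endpoints $t=(t_1,\ldots,t_{M-1})\in[0,1]^{M-1}$ that do not depend on $x$. They are not required to be ordered. Put $t_0=0$ and $t_M=1$.

\medskip\noindent\emph{Step 1: linearization.} For $|v|\le k$, writing $a=a(v)$ and $b=b(v)$, let
\[
u_v=\Big(1-\frac{q_{t_b}}{q_{t_a}}\Big)^+=\frac{x(t_b-t_a)^+}{1+xt_b},\qquad R_v^t(x)=u_v^2\,q_{t_a}.
\]
By Lemma~\ref{lem:renewal} and the inequality $(Q_a-Q_b-u_vQ_a)^2\ge0$,
\[
R_v(x)\ge2u_v(Q_a-Q_b)-u_v^2Q_a,\qquad\text{while}\qquad R^t_v(x)=2u_v(q_{t_a}-q_{t_b})-u_v^2q_{t_a}.
\]
Subtract, multiply by $c(v)$ and collect the terms with the same index. The indices $0$ and $M$ contribute nothing, so
\[
\sum_vc(v)(R_v-R_v^t)\ge\sum_{i=1}^{M-1}(Q_i-q_{t_i})\Big(\sum_{v:\,a(v)=i}c(v)u_v(2-u_v)-2\sum_{v:\,b(v)=i}c(v)u_v\Big).
\]
The last bracket equals $x\,q_{t_i}G_i(t,x)$, where
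\[
G_i(t,x)=\sum_{v:\,a(v)=i}c(v)(t_{b(v)}-t_i)^+\rho_v(1+\rho_v)-2\sum_{v:\,b(v)=i}c(v)(t_i-t_{a(v)})^+
\]
and $\rho_v=(1+xt_{a(v)})/(1+xt_{b(v)})$. Since $Q_i-q_{t_i}=x(t_i-\tau_i)Q_iq_{t_i}$, we obtain
\begin{equation}\label{eq:lin}
\sum_vc(v)\big(R_v(x)-R^t_v(x)\big)\ge x^2\sum_{i=1}^{M-1}Q_i\,q_{t_i}^2\,\big(t_i-\tau_i(x)\big)\,G_i(t,x).
\end{equation}
The function $G_i$ is bounded and continuous. It is \emph{nonincreasing in $x$}, because its second sum does not depend on $x$, and $\rho_v$ decreases with $x$ whenever $t_{b(v)}>t_{a(v)}$.

\medskip\noindent\emph{Step 2: a fixed point.} We choose $t$ so that every term on the right of \eqref{eq:lin} is nonnegative for every $x$. Let
\begin{align*}
V_i(t)&=\int_0^\infty G_i(t,x)^+\,(\tau_i(x)-t_i)^+\,e^{-x}\,dx,\\
\widetilde V_i(t)&=\int_0^\infty G_i(t,x)^-\,(t_i-\tau_i(x))^+\,e^{-x}\,dx .
\end{align*}
These functions are continuous. By Brouwer's theorem, the map which sends $t$ to the projection of $t+V(t)-\widetilde V(t)$ on $[0,1]^{M-1}$ has a fixed point $t$.

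At this point $V_i=\widetilde V_i$ for every $i$. This is clear if $0<t_i<1$. If $t_i=0$, the fixed point equation gives $V_i\le\widetilde V_i$, and $\widetilde V_i=0$ since $\tau_i\ge0$. The case $t_i=1$ is symmetric.

Suppose that $V_i$ and $\widetilde V_i$ are both positive. Then there are $x_1$ and $x_2$ with
\[
G_i(t,x_1)>0>G_i(t,x_2),\qquad \tau_i(x_1)>t_i>\tau_i(x_2).
\]
The first relation forces $x_1<x_2$, and the second forces $x_1>x_2$ by Lemma~\ref{lem:mono}. This is a contradiction, so $V_i=\widetilde V_i=0$. By continuity in $x$, both integrands vanish everywhere, which means that $(t_i-\tau_i(x))G_i(t,x)\ge0$. Hence
\begin{equation}\label{eq:dom}
\sum_vc(v)R^t_v(x)\le\sum_vc(v)R_v(x)\qquad\text{for all }x>0 .
\end{equation}

\medskip\noindent\emph{Step 3: the algorithm.} For $|v|<k$, let $i=b(v1)=a(v0)$ and set
\[
I_{v1}=I_v\cap(0,t_i],\qquad I_{v0}=I_v\cap(t_i,1].
\]
Use a fair coin after round $k$. This defines a splitting algorithm $\mathcal S$, and $I_v\subset(t_{a(v)},t_{b(v)}]$ for $|v|\le k$ by induction. By \eqref{eq:hit} and Proposition~\ref{prop:int}, the transform of $r_v$ for $\mathcal S$ is at most $R^t_v(x)$. Thus \eqref{eq:dom} gives
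\begin{equation}\label{eq:gf}
\sum_{n\ge2}C_n(\mathcal S)z^{n-2}\le\sum_{n\ge2}C_n(\mathcal P)z^{n-2},\qquad 0\le z<1,
\end{equation}
where the value $z=0$ is obtained by continuity.

\medskip\noindent\emph{Step 4: general weights.} Splitting algorithms form a compact metrizable space for the coordinatewise convergence of $(p_v)$, and each $r_v(n)$ is continuous on it. Let $\mathcal S_k$ be the algorithm obtained for the weights truncated at depth $k$, and let $\mathcal S$ be a limit point of $(\mathcal S_k)$. For $d\le k$ and $0\le z<1$,
\[
\sum_{n\ge2}z^{n-2}\sum_{|v|\le d}c(v)\,r_v^{\mathcal S_k}(n)\le\sum_{n\ge2}C_n(\mathcal P)z^{n-2}.
\]
Let $k\to\infty$ along the subsequence, and then $d\to\infty$. This proves \eqref{eq:gf} for all weights. Integration against $(1-z)\,m(dz)$ gives the first assertion.

Finally, $\sum\pi_nC_n$ is lower semicontinuous on the space of splitting algorithms, so it has a minimum there. This minimum is a lower bound for every protocol, and, by conditioning on the seed, for every seeded protocol.
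\end{proof}

\begin{remark}\label{rem:three}
The theorem does not hold for every distribution. Take $n=3$. Run the fair splitting algorithm for $k-1$ rounds, and in round $k$ let the \emph{eliminated} stations transmit. This fails only if all three marks lie in the same interval of depth $k-1$, which has probability $4^{1-k}$.

On the other hand, the density of $(U_{1,3},U_{2,3})$ is at least $3$ on $\{0<s<t\le1/2\}$. By \eqref{eq:hit} and the Cauchy--Schwarz inequality, every splitting algorithm satisfies
\[
\P(H_3>k)\ge\frac32\sum_{|v|=k}\big|I_v\cap(0,\tfrac12]\big|^2\ge\frac38\,2^{-k}.
\]
So recalling stations improves even the exponential rate. We do not know whether Theorem~\ref{th:main} extends to a Poisson number of stations.
\end{remark}

\section{Optimal Cost Distribution}\label{sec:dist}

From now on the stations know only that $2\le n\le N$, and $N$ is large. The results are expressed with the function
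\[
\psi(h)=1-\frac{1-e^{-h}}h=\int_0^1(1-e^{-hs})\,ds .
\]
It is increasing and concave, with $\psi(0)=0$, $\psi'(0)=1/2$ and $\psi(1)=1/e$. In particular $\psi(h)/h$ is nonincreasing. We shall also use
\begin{equation}\label{eq:psi}
\frac{\min(h,1)}e\le\psi(h)\le\frac h2,\qquad 1-\psi(h)\le\frac1h,\qquad h\psi'(h)\le\min\Big(\frac h2,\frac1h\Big).
\end{equation}
Put $\Psi(L)=\sum_{k\ge0}\psi(L2^{-k})$. By \eqref{eq:psi}, $\Psi(L)=O(\ln L)$ for $L\ge2$, and $L\Psi'(L)$ is bounded.

\subsection{Splitting on a logarithmic scale}

As in the search of \citet{Willard}, the bisection is made on a logarithmic scale.

\begin{proposition}\label{prop:up}
The following bounds hold for all $2\le n\le N$ and $k\ge0$.
\begin{enumerate}
\item[(i)] The splitting algorithm with bias \eqref{eq:bias} satisfies
\[
\P(H_n>k)\le\Big(1+\frac1\Lambda\Big)\frac{e^h-1}2,\qquad h=2^{-k}\ln B.
\]
\item[(ii)] There is a seeded splitting algorithm, depending only on $N$, such that
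\[
\P(H_n>k)\le\big(1+O(\Lambda^{-1/2})\big)\psi(\Lambda2^{-k}),\qquad \E(H_n)\le\Psi(\Lambda)+O(\Lambda^{-1/2}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta=1/(N\Lambda)$ and $\varphi(t)=\ln(1+t/\delta)$, so that $\varphi(1)=\ln B$. The density of $(U_{1,n},U_{2,n})$ on $\{0<s<t<1\}$ is $g(t)=n(n-1)(1-t)^{n-2}$, and
\begin{equation}\label{eq:g}
\int_0^1(t+\delta)g(t)\,dt=1+n\delta\le1+\frac1\Lambda .
\end{equation}

(i) Take as intervals the preimages under $\varphi$ of the dyadic subintervals of $(0,\ln B]$. In round $j$, the two parts of an interval have lengths in the ratio $1:B^{2^{-j}}$, so the bias is \eqref{eq:bias}. An interval $(a,b]$ of depth $k$ has length $(e^h-1)(a+\delta)$. As $g$ is nonincreasing, its contribution to $\P(H_n>k)$ is
\[
\int_a^b(t-a)g(t)\,dt\le\frac{b-a}2\int_a^bg(t)\,dt\le\frac{e^h-1}2\int_a^b(t+\delta)g(t)\,dt .
\]
Sum over the intervals and use \eqref{eq:g}.

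(ii) Let $k_0=\lceil\frac12\log_2\Lambda\rceil$, $L=(1-2^{-k_0})^{-1}\ln B$ and $h_k=L2^{-k}$. Note that $1\le L/\Lambda=1+O(\Lambda^{-1/2})$. The seed $\xi$ is uniform on $[0,h_{k_0}]$. The map $\varphi+\xi$ sends $(0,1]$ into $(0,L]$, and we take the preimages of the dyadic subintervals of $(0,L]$.

Put $\Delta=\varphi(U_{2,n})-\varphi(U_{1,n})$. The event $\Delta\le y$ is the event $U_{2,n}-U_{1,n}\le(U_{2,n}+\delta)(1-e^{-y})$. By \eqref{eq:g}, its probability is at most $(1+1/\Lambda)(1-e^{-y})$. For $k\ge k_0$ the seed is uniform modulo $h_k$, so
\[
\P(H_n>k)=\E\Big(\Big(1-\frac\Delta{h_k}\Big)^+\Big)=\frac1{h_k}\int_0^{h_k}\P(\Delta\le y)\,dy\le\Big(1+\frac1\Lambda\Big)\psi(h_k).
\]
For $k<k_0$ we use $\P(H_n>k)\le1\le\psi(\Lambda2^{-k})+2^k/\Lambda$, where $\sum_{k<k_0}2^k/\Lambda\le2\Lambda^{-1/2}$. The first bound follows, since $\psi(h_k)\le(L/\Lambda)\psi(\Lambda2^{-k})$. Summing over $k$ gives
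\[
\E(H_n)\le(1+1/\Lambda)\Psi(L)+2\Lambda^{-1/2}=\Psi(\Lambda)+O(\Lambda^{-1/2}). \qedhere
\]
\end{proof}

\subsection{A population of uniformly distributed scale}

\begin{lemma}\label{lem:scale}
Let $\ell\ge3$ and let $\ln X$ be uniform on $[0,\ell]$. Given $X$, let $\nu$ be geometric with mean $X$. For every seeded protocol and every $k\ge0$,
\[
\P(\nu\ge2,\ H_\nu>k)\ge\Big(1-\frac{7\ln\ell}\ell\Big)\psi(\ell2^{-k}).
\]
\end{lemma}

\begin{proof}
The law of $\nu$ given $\nu\ge2$ is mixed geometric. By Theorem~\ref{th:main}, it is enough to consider a splitting algorithm.

Let $\Theta(s)=(1+e^{-s})^{-2}$. For $y\le0$, Proposition~\ref{prop:int} gives
\[
\P(\nu\ge2,\ \ln U_{2,\nu}\le y)=\frac1\ell\int_0^\ell\Theta(y+s)\,ds .
\]
The corresponding density is $(\Theta(y+\ell)-\Theta(y))/\ell$. It is at least $(1-3/\ell)/\ell$ on the interval $J=[-\ell+\ln\ell,-\ln\ell]$.

The logarithms of the endpoints of depth $k$ cut $J$ into $2^k$ pieces, of lengths $l_i\ge0$. Given $\nu$ and $U_{2,\nu}$, the mark $U_{1,\nu}$ is uniform on $(0,U_{2,\nu})$. So if $\ln U_{2,\nu}$ is at distance $s$ from the left end of its piece, the two marks lie in the same interval with probability at least $1-e^{-s}$. The function $l\mapsto\int_0^l(1-e^{-s})\,ds=l\psi(l)$ is convex, hence
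\[
\P(\nu\ge2,\ H_\nu>k)\ge\frac{1-3/\ell}\ell\sum_il_i\psi(l_i)\ge\Big(1-\frac3\ell\Big)\frac{|J|}\ell\,\psi(|J|2^{-k}).
\]
To conclude, use $\psi(|J|2^{-k})\ge(|J|/\ell)\psi(\ell2^{-k})$ and $|J|=\ell-2\ln\ell$.
\end{proof}

\begin{proposition}\label{prop:low}
Let $\kappa=\kappa(N)$ be nonnegative integers with $\ln(\kappa+\Lambda)=o(\Lambda)$. For $N$ large there is a random size $\nu$ such that every seeded protocol satisfies, for all $k\le\kappa$,
\[
\P(2\le\nu\le N,\ H_\nu>k)\ge\Big(1-O\Big(\frac{\ln(\kappa+\Lambda)}\Lambda\Big)\Big)\psi(\Lambda2^{-k}).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:scale} with $\ell=\Lambda-\ln A$, where $A=2(\kappa+\Lambda)$, and use $\psi(\ell2^{-k})\ge(\ell/\Lambda)\psi(\Lambda2^{-k})$. It remains to remove the event $\nu>N$. Since $1+X\le2N/A$, the first inequality of \eqref{eq:psi} gives
\[
\P(\nu>N)\le\E\big(e^{-N/(1+X)}\big)\le e^{-A/2}=\frac{e^{-\kappa}}N\le\frac eN\,\psi(\Lambda2^{-k}). \qedhere
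\]
\end{proof}

Identifiers give no asymptotic advantage during the first $o(\ln N)$ rounds, by the following lemma, which is proved in the Appendix. Here $H_Z$ is the round of the first success when $Z$ is the set of identifiers present.

\begin{lemma}\label{lem:id}
Let $\kappa=\kappa(N)$ be nonnegative integers with $\kappa=o(\Lambda)$. For $N$ large there is a random set $Z\subset\{1,\ldots,N\}$ such that every labelled protocol satisfies, for all $k\le\kappa$,
\[
\P(|Z|\ge2,\ H_Z>k)\ge\Big(1-O\Big(\frac{\kappa+\ln\Lambda}\Lambda\Big)\Big)\psi(\Lambda2^{-k}).
\]
\end{lemma}

\subsection{The optimal probability of failure}

\begin{theorem}[Minimax distribution of the cost]\label{th:dist}
Let $N\to\infty$, and let $k=k(N)$ satisfy $\ln(1+k)=o(\ln N)$. Then, with the infimum taken over all seeded protocols,
\[
\inf\ \max_{2\le n\le N}\P(H_n>k)\ \sim\ 1-\frac{1-e^{-h}}h,\qquad h=\frac{\ln N}{2^k}.
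\]
If moreover $h\to0$, this is equivalent to $(\ln N)/2^{k+1}$, and it is attained asymptotically, without a seed, by the splitting algorithm with bias \eqref{eq:bias}. If $k=o(\ln N)$, the same statements hold for labelled protocols, with the maximum taken over the sets of identifiers.
\end{theorem}

\begin{proof}
A maximum is at least an average, so the lower bounds follow from Proposition~\ref{prop:low} and Lemma~\ref{lem:id} with $\kappa=k$. The upper bound is Proposition~\ref{prop:up}(ii). When $h\to0$, use Proposition~\ref{prop:up}(i), together with $\ln B\sim\Lambda$ and $\psi(h)\sim h/2$.
\end{proof}

Some restriction on $k$ is needed in the labelled case, because a binary search on the identifiers always succeeds in $O(\ln N)$ rounds.

\begin{corollary}
Let $N\to\infty$ and $\varepsilon\to0$, with $\ln\ln(1/\varepsilon)=o(\ln N)$. For anonymous stations, with or without a seed, the least number of rounds in which a protocol can elect a leader with probability at least $1-\varepsilon$ for all $2\le n\le N$ is
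\[
\Big\lceil\log_2\ln N+\log_2\frac1\varepsilon-1+o(1)\Big\rceil .
\]
\end{corollary}

\begin{proof}
Let $y=\log_2(\Lambda/(2\varepsilon))$ and fix $\eta>0$. By Theorem~\ref{th:dist}, for $N$ large, $\lceil y+\eta\rceil$ rounds suffice without a seed, and $\lfloor y-\eta\rfloor$ rounds do not suffice with one.
\end{proof}

\section{Asymptotic Analysis of the Optimal Average Cost}\label{sec:mean}

The optimal average cost has periodic fluctuations, as does the cost of the classical algorithm. They occur on the scale $\log\log N$. Below, $\gamma$ is Euler's constant.

\begin{theorem}[Minimax average cost]\label{th:mean}
With the infimum taken over all seeded protocols,
\[
\inf\ \max_{2\le n\le N}\E(H_n)=\log_2\ln N+\frac12-\frac{1-\gamma}{\ln2}+F(\log_2\ln N)+O\Big(\frac1{\sqrt{\ln N}}\Big),
\]
where $F$ is the nonconstant function of period $1$ and mean $0$ given by
\[
F(y)=\frac1{\ln2}\sum_{j\ne0}\Gamma(-1-\chi_j)\,e^{2\pi\mathrm ijy},\qquad\chi_j=\frac{2\pi\mathrm ij}{\ln2}.
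\]
The same formula holds for labelled protocols, with the maximum taken over the sets of identifiers.
\end{theorem}

\begin{proof}
Take $\kappa=\lceil2\log_2\Lambda\rceil$, and sum the bound of Proposition~\ref{prop:low}, or that of Lemma~\ref{lem:id}, over $k\le\kappa$. Since $\sum_{k>\kappa}\psi(\Lambda2^{-k})\le1/\Lambda$, the worst-case average cost of every protocol is at least $\Psi(\Lambda)-O((\ln\Lambda)^2/\Lambda)$. With Proposition~\ref{prop:up}(ii), this shows that the infimum is $\Psi(\Lambda)+O(\Lambda^{-1/2})$.

Let $\mathcal E$ be exponential with mean $1$, and put $s=\log_2(\Lambda/\mathcal E)$. As $\psi(h)=\E((1-\mathcal E/h)^+)$,
\[
\Psi(\Lambda)=\E\Big(\sum_{k\ge0}(1-2^{k-s})^+\Big).
\]
Let $f(s)=1-\{s\}-2^{1-\{s\}}$, where $\{s\}$ is the fractional part of $s$. The inner sum equals $s+f(s)+2^{-s}$ if $s\ge0$, and $0$ otherwise. In both cases it is $s+f(s)+O(2^{-s})$. Since $\E(2^{-s})=1/\Lambda$ and $\E(\ln\mathcal E)=-\gamma$,
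\[
\Psi(\Lambda)=\log_2\Lambda+\frac\gamma{\ln2}+\E(f(s))+O(1/\Lambda).
\]
The function $f$ is continuous and periodic, with mean $1/2-1/\ln2$. For $j\neq0$, its $j$th Fourier coefficient is
\[
\frac1{2\pi\mathrm ij}-\frac1{\ln2+2\pi\mathrm ij}=\frac1{\chi_j(1+\chi_j)\ln2}.
\]
The Fourier series converges absolutely, so its expectation can be taken term by term. Finally,
\[
\E(e^{2\pi\mathrm ijs})=\Lambda^{\chi_j}\,\Gamma(1-\chi_j)=\Lambda^{\chi_j}\,\chi_j(1+\chi_j)\,\Gamma(-1-\chi_j).
\]
This gives the formula. The function $F$ is not constant because $\Gamma$ has no zeros.
\end{proof}

\begin{remark}
The constant term is $-0.1099\ldots$, and the amplitude of $F$ is of order $10^{-7}$. The seed is used only to shift the logarithmic grid. Without a seed the lower bound remains valid, and Proposition~\ref{prop:up}(i) shows that the bias \eqref{eq:bias} meets it up to an additive $O(1)$. We have not determined the constant term in that case.
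\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $A=4^\kappa\Lambda$ and $\ell=\Lambda-\ln A$, and take $X$ and $\nu$ as in Lemma~\ref{lem:scale}. Draw $\nu$ identifiers independently and uniformly from $\mathcal Y=\{1,\ldots,N\}$, and let $Z$ be the set of values drawn.

Condition on the seed and on the coins of all $N$ potential stations. The labelled protocol becomes a family of sets $T_v\subset\mathcal Y$. This family is also an anonymous protocol, for $\nu$ stations whose types are the draws. By Lemma~\ref{lem:scale}, its cost satisfies
\[
\P(\nu\ge2,\ H_\nu>k)\ge\Big(1-O\Big(\frac{\kappa+\ln\Lambda}\Lambda\Big)\Big)\psi(\Lambda2^{-k}).
\]

Call a set $T\subset\mathcal Y$ \emph{bad} if it receives at least two draws and they are all equal. Given $X$, the number of draws in a nonempty set $T$ has mean $X|T|/N$. If there are at least two, the first two are equal with probability $1/|T|$. Hence $T$ is bad with probability at most $X/N\le1/A$.

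Consider the $2^\kappa$ sets $\mathcal Y$ and $T_v$, $|v|<\kappa$. By \eqref{eq:psi}, the probability that one of them is bad is at most
\[
2^\kappa/A=2^{-\kappa}/\Lambda\le(e/\Lambda)\,\psi(\Lambda2^{-k}).
\]
A set which is not bad receives zero, one or at least two draws exactly when it contains zero, one or at least two elements of $Z$. So if none of these sets is bad, the event $\{\nu\ge2,\ H_\nu>k\}$ coincides with $\{|Z|\ge2,\ H_Z>k\}$. Averaging over the seed and the coins completes the proof.
\end{proof}

\end{document}
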